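\documentclass[paper=A4,fontsize=12pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[british]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{A Short Proof of the Duality between Well-Posedness and Differentiability on Asymmetrically Normed Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fischer and Ziebell showed that, on an asymmetrically normed space, Tikhonov well-posedness of a minimisation problem corresponds to right differentiability of a convex conjugate.
We derive their Fr\'echet and G\^ateaux theorems, with unchanged hypotheses and conclusions, from one elementary inequality whose proof is a single rescaling.
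\end{abstract}

\section{Introduction}

A minimisation problem is Tikhonov well-posed when it has a solution to which all its minimising sequences converge.
For a function $f$ and a continuous linear functional $\phi$ on a normed space, well-posedness of minimising $f-\phi$ is dual to differentiability of the conjugate $f^*$ at $\phi$.
This goes back to Asplund and Rockafellar \cite{AR}; see also \cite{Sol}, \cite[Lemma~1]{VZ} and \cite[Theorem~3.9.1]{Zal}.
Fischer and Ziebell \cite[Theorems~3.1 and~4.1]{FZ} extended the duality to asymmetric norms, where the dual is only a cone and derivatives are one-sided.
We give a short proof of these two theorems.
Their application to cumulant-generating functions is not revisited.

The earlier proofs pass through auxiliary objects.
In \cite{AR} these are polars of sublevel sets.
The Fr\'echet proof in \cite{FZ}, modelled on \cite{Zal}, constructs and conjugates a gauge function on the half-line for each of the two main implications.
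It then needs a biconjugate estimate for one and a lemma on conjugate gauges for the other.
The G\^ateaux converse in \cite{FZ} is a separate argument that distinguishes three growth rates of a sequence.

All of this can be omitted.
Let $h$ be the excess of $f-\phi$ over its infimum, centred at the candidate minimiser.
The upper bound required of the difference quotients of $f^*$ is exactly the inequality $q\le\epsilon+h/t$, where $q$ is the conjugate norm in the Fr\'echet case and a linear functional in the G\^ateaux case.
Lemma~\ref{lem:main} translates this inequality into a statement about minimising sequences.
The only outside result we use is the Hahn--Banach theorem.

The simplification lies in this reduction, and the individual devices are familiar.
The lemma and its proof by normalisation are patterned on the usual treatment of Ehrling's inequality \cite{Ehr}.
Its easy half is essentially the estimate used in the G\^ateaux case of \cite{FZ}, and shrinking towards the minimiser is also how convexity enters there.
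The short verifications of attainment, semicontinuity and $f^{**}(x)=f(x)$ follow \cite{FZ}, and treating both kinds of derivative together is an idea already present in \cite{AR}.

\section{Preliminaries}

\subsection{Asymmetric Norms and Dual Cones}

Our setting is that of \cite{Cob,FZ}.
Throughout, $X$ is a real vector space with an \textbf{asymmetric norm}, i.e.\ a sublinear function $p:X\to[0,\infty)$ such that $p(u)=p(-u)=0$ only for $u=0$.
The \textbf{conjugate space} $\bar X$ is the same vector space with $\bar p(u)=p(-u)$.
The \textbf{dual cone} $X^*$ consists of the upper semicontinuous linear functionals, i.e.\ those bounded above by $Cp$ for some $C\ge0$.
Thus $\bar X^*=-X^*$.
For $\psi\in\bar X^*$, the norm $\Vert\psi\Vert$ is the least $C\ge0$ with $\psi\le C\bar p$.
We write $S=\{\psi\in\bar X^*:\Vert\psi\Vert=1\}$.

If $\bar p(u)>0$, the Hahn--Banach theorem extends $su\mapsto s\bar p(u)$ from $\mathbb Ru$ to a linear functional $\psi\le\bar p$ on $X$.
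Then $\psi\in S$ and $\psi(u)=\bar p(u)$.
Hence, for all $u\in X$ and $c\in[0,\infty]$,
\begin{equation}\label{eq:HB}
\bar p(u)\le c\iff\psi(u)\le c\ \text{ for all }\psi\in S .
\end{equation}

A sequence $(y_n)$ \textbf{converges} to $x$ in $X$ if $p(y_n-x)\to0$.
It \textbf{converges weakly} to $x$ in $X$ if $\limsup_n\psi(y_n-x)\le0$ for all $\psi\in X^*$.
The first property implies the second.
The corresponding notions in $\bar X$ use $\bar p$ and $\bar X^*$.
A function $f$ is \textbf{(weakly) lower semicontinuous} at $x$ if $f(x)\le\liminf_nf(y_n)$ whenever $y_n\to x$ (weakly) in $X$.

\subsection{Conjugates and Right Derivatives}

Let $f:X\to(-\infty,\infty]$ be \textbf{proper}, i.e.\ finite somewhere.
Its \textbf{conjugate} on $\bar X^*$ and its \textbf{biconjugate} on $X$ are
\[
f^*(\psi)=\sup_{y\in X}\,[\psi(y)-f(y)],
\qquad
f^{**}(y)=\sup_{\psi\in\bar X^*}[\psi(y)-f^*(\psi)] .
\]

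\begin{definition}
Let $x\in X$ and $\phi\in\bar X^*$.
We say that $f^*$ has the \textbf{right G\^ateaux derivative} $x$ at $\phi$ if $f^*(\phi)$ is finite and, for every $\psi\in\bar X^*$,
\[
R_t(\psi):=\frac{f^*(\phi+t\psi)-f^*(\phi)}{t}-\psi(x)\longrightarrow0
\qquad(t\searrow0).
\]
If the convergence is uniform on $S$, we call $x$ the \textbf{right Fr\'echet derivative}.
\end{definition}

Uniform convergence on $S$ already gives convergence for every $\psi$, because $R_t(0)=0$ and $R_t(s\psi)=sR_{st}(\psi)$ for $s>0$.
In \cite{FZ} a derivative must also be continuous on the cone, whose basic neighbourhoods of $\chi$ are the sets $\{\chi+\psi:\Vert\psi\Vert<r\}$.
For $\psi\mapsto\psi(x)$ this is automatic, since $|\psi(x)|\le\Vert\psi\Vert\max\{p(x),\bar p(x)\}$.

\subsection{An Inequality of Ehrling Type}

\begin{lemma}\label{lem:main}
Let $h:X\to[0,\infty]$, and let $q:X\to\mathbb R$ satisfy $q(\lambda u)=\lambda q(u)$ for all $\lambda>0$ and $u\in X$.
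Of the conditions
\begin{enumerate}[(a)]
\item for each $\epsilon>0$, the inequality $q\le\epsilon+h/t$ holds on $X$ for all small $t>0$,
\item $\limsup_nq(u_n)\le0$ whenever $h(u_n)\to0$,
\end{enumerate}
the first implies the second.
They are equivalent if $h$ is convex and $h(0)=0$.
\end{lemma}

\begin{proof}
If (a) holds and $h(u_n)\to0$, then $\limsup_nq(u_n)\le\epsilon$ for every $\epsilon>0$.

Now let $h$ be convex with $h(0)=0$.
If (a) fails, there are $\epsilon>0$, $t_n\searrow0$ and $u_n\in X$ with $q(u_n)>\epsilon+h(u_n)/t_n$.
Then $\lambda_n=\epsilon/q(u_n)$ lies in $(0,1)$, and
\[
q(\lambda_nu_n)=\epsilon,
\qquad
h(\lambda_nu_n)\le\lambda_nh(u_n)\le\lambda_nt_nq(u_n)=\epsilon t_n\to0 .
\]
So (b) fails as well.
\end{proof}

\section{The Fr\'echet Case}

A sequence $(y_n)$ is \textbf{minimising} for a function $g$ if $g(y_n)\to\inf g(X)$.

\begin{theorem}[{\cite[Theorem~3.1]{FZ}}]\label{thm:F}
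Let $f:X\to(-\infty,\infty]$ be proper, $x\in X$, $\phi\in\bar X^*$ and $g=f-\phi$.
The assertions
\begin{enumerate}[(i)]
\item $f$ is lower semicontinuous at $x$, $f^*$ has the right Fr\'echet derivative $x$ at $\phi$, and some minimising sequence of $g$ converges to $x$ in $X$,
\item $x$ minimises $g$, and every minimising sequence of $g$ converges to $x$ in $\bar X$,
\item $f(x)$ is finite and equal to $f^{**}(x)$
\end{enumerate}
satisfy $(i)\implies(ii)\implies(iii)$.
For convex $f$, also $(ii)\implies(i)$.
\end{theorem}

\begin{proof}
The number $m=\inf g(X)=-f^*(\phi)$ is finite: under $(i)$ by the definition of the derivative, and under $(ii)$ because $f$ is proper.

\medskip\noindent
$(ii)\implies(iii)$:
The value $f(x)=m+\phi(x)$ is finite.
By the definition of $f^*$, every $\psi\in\bar X^*$ satisfies $\psi(x)-f^*(\psi)\le f(x)$, and equality holds for $\psi=\phi$.

\medskip
For the other implications put $h(u)=g(x+u)-m\ge0$, so that $(y_n)$ is minimising exactly when $h(y_n-x)\to0$.
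Substituting $y=x+u$ in the definition of $f^*(\phi+t\psi)$ gives
\begin{equation}\label{eq:R}
R_t(\psi)=\sup_{u\in X}\,[\psi(u)-h(u)/t] .
\end{equation}
By \eqref{eq:HB} it follows that, for all $\epsilon,t>0$,
\begin{equation}\label{eq:F}
R_t\le\epsilon\ \text{ on }S
\iff
\bar p\le\epsilon+h/t\ \text{ on }X .
\end{equation}
We apply Lemma~\ref{lem:main} with $q=\bar p$.

\medskip\noindent
$(i)\implies(ii)$:
Differentiability and \eqref{eq:F} give (a), hence (b).
That is, every minimising sequence converges to $x$ in $\bar X$.
The sequence $(y_n)$ provided by $(i)$ therefore satisfies $\limsup_n\phi(y_n)\le\phi(x)$.
As it also converges to $x$ in $X$, lower semicontinuity yields
\begin{equation}\label{eq:attain}
f(x)\le\liminf_n\,[g(y_n)+\phi(y_n)]\le m+\phi(x) ,
\end{equation}
so $x$ minimises $g$.

\medskip\noindent
$(ii)\implies(i)$ for convex $f$:
Here $h$ is convex, $h(0)=0$ and (b) holds, so (a) holds too.
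Taking $u=0$ in \eqref{eq:R} shows that $R_t\ge0$, and \eqref{eq:F} now gives $R_t\to0$ uniformly on $S$.
The constant sequence $x$ is minimising and converges to $x$.
Finally, $g\ge g(x)$ and $-\phi\in X^*$ imply
\begin{equation}\label{eq:lsc}
\liminf_nf(y_n)\ge f(x)+\liminf_n\phi(y_n-x)\ge f(x)
\end{equation}
whenever $y_n\to x$ weakly in $X$, and in particular whenever $y_n\to x$ in $X$.
\end{proof}

\section{The G\^ateaux Case}

\begin{theorem}[{\cite[Theorem~4.1]{FZ}}]\label{thm:G}
Let $f$, $x$, $\phi$ and $g$ be as in Theorem~\ref{thm:F}.
The assertions
\begin{enumerate}[(i)]
\item $f$ is weakly lower semicontinuous at $x$, $f^*$ has the right G\^ateaux derivative $x$ at $\phi$, and some minimising sequence of $g$ converges weakly to $x$ in $X$,
\item $x$ minimises $g$, and every minimising sequence of $g$ converges weakly to $x$ in $\bar X$,
\item $f(x)$ is finite and equal to $f^{**}(x)$
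\end{enumerate}
satisfy $(i)\implies(ii)\implies(iii)$.
For convex $f$, also $(ii)\implies(i)$.
\end{theorem}

\begin{proof}
The preceding proof uses no topology up to and including \eqref{eq:R}, so that part, which contains $(ii)\implies(iii)$, applies unchanged.
By \eqref{eq:R}, the bound $R_t(\psi)\le\epsilon$ means that $\psi\le\epsilon+h/t$ on $X$.
We apply Lemma~\ref{lem:main} with $q=\psi$, for each $\psi\in\bar X^*$.

\medskip\noindent
$(i)\implies(ii)$:
Differentiability gives (a), hence (b), for every $\psi$.
That is, every minimising sequence converges weakly to $x$ in $\bar X$.
For the sequence provided by $(i)$, the choice $\psi=\phi$ and weak lower semicontinuity give \eqref{eq:attain}, so $x$ minimises $g$.

\medskip\noindent
$(ii)\implies(i)$ for convex $f$:
Again $h$ is convex and $h(0)=0$.
For every $\psi$ we have (b), hence (a), which together with $R_t\ge0$ gives $R_t(\psi)\to0$.
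The constant sequence and \eqref{eq:lsc} supply the rest of $(i)$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:G} also holds if weak lower semicontinuity is defined by nets.
That property implies the sequential one used in \eqref{eq:attain}, and \eqref{eq:lsc} is valid for nets.
\end{remark}

\section{Examples}

Convexity and the sequence in $(i)$ were each used once in the proof of Theorem~\ref{thm:F}.
Neither can be dropped.

\begin{example}
On $\mathbb R$ with its usual norm, take $f(y)=\min\{|y|,1\}$, $x=0$ and $\phi=0$.
Then $(ii)$ holds.
However, $f^*(\psi)=\infty$ for every $\psi\ne0$, so $(i)$ fails.
\end{example}

\begin{example}
Equip $\ell^2$ with $p(u)=\Vert\max\{-u,0\}\Vert_2$, the maximum being taken coordinatewise, and let $e_n$ be the standard unit vectors.
Put $f=0$ on $\{-e_n:n\in\mathbb N\}$ and $f=\infty$ elsewhere.
Every $\psi\in\bar X^*$ is continuous for $\Vert\cdot\Vert_2$, so $\psi(e_n)\to0$.
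Moreover $\psi(e_n)\ge0$, because $\bar p(-e_n)=0$.
Hence $f^*$ vanishes identically and has the right Fr\'echet derivative $x=0$ at $\phi=0$.
Since $p(-e_n)=1$, we have $f=\infty$ on $\{p<1\}$, so $f$ is lower semicontinuous at $0$.
Yet $0$ does not minimise $f$.
\end{example}

\end{document}
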